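\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}_n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Vect}{vec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Finite-Time Convergence for the Distributed Tracking of a Maneuvering Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of George's finite-time convergence theorem for dynamic average consensus, on which his bearing-based target tracker rests. The theorem concerns a signum algorithm, written in incidence-matrix form and started from zero internal state, on a connected undirected network whose signals have bounded derivatives. One elementary inequality replaces the generalized inverses and induced matrix norms of the original argument. Under the same gain condition, it yields the stated settling time, namely the initial error divided by the algebraic connectivity $\lambda_2$, whereas the original proof ends with $\sqrt{\lambda_2}$. The node-wise form printed in the same work has half the gain. A separate argument shows that the stated guarantee holds for that form exactly when the network is not complete.
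\end{abstract}

\section{Introduction}

We consider a network of sensors that must locate a maneuvering target from bearing measurements, with no fusion center and no motion model. George~\cite{George2020} reduced this task to \emph{dynamic average consensus}, in which every node follows the average of time-varying local signals (see~\cite{Kia2019} for a survey). He solved it with a signum algorithm of the kind studied in~\cite{Chen2012,GeorgeFreeman2019}. His main result~\cite[Theorem~1]{George2020} assumes a connected undirected network, signals with bounded derivatives, zero initial internal state and an explicit lower bound on the gain. It states that the consensus error vanishes within a time equal to its initial norm divided by the algebraic connectivity $\lambda_2$. The proof moves the signal derivatives from the nodes to the edges through a generalized-inverse identity~\cite{Gutman2004} and bounds two induced matrix norms. It then returns to the nodes through a second spectral estimate and applies a comparison lemma. It ends with $\sqrt{\lambda_2}$ in place of $\lambda_2$, which implies the stated time only when $\lambda_2\le 1$.

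This paper proves the theorem as stated, for every value of $\lambda_2$, with a single spectral estimate. The signal derivatives stay at the nodes. With $\Lap$ the Laplacian and $\B$ the incidence matrix that lists each link in both directions, every zero-sum vector $y$ satisfies
\begin{equation*}
\lambda_2\|y\|_2\le\|\Lap y\|_2\le\|\Lap y\|_1\le\|\B^\top y\|_1 ,
\end{equation*}
and this line accounts for both the gain condition and the settling time.

The surrounding technique is known. The Euclidean norm of the error is also the quantity studied in~\cite{George2020}, and deducing finite-time extinction from a Poincar\'e inequality is standard for total variation flows~\cite{Mazon2019,Bungert2019}. The closest recent treatment we know is that of Aldana-L\'opez~\cite{Aldana2026}, who pairs such an inequality with a Euclidean disturbance bound for higher-order algorithms. For signs taken edge by edge, his constant is $\sqrt{\lambda_2}$, or $\sqrt{2\lambda_2}$ in our convention, which suffices for George's theorem only when $\lambda_2\le2$. Norms of $\Lap y$ are familiar from algorithms that apply the signum to $\Lap y$ itself, as in Cort\'es~\cite{Cortes2006} and the leader--follower case of~\cite{Aldana2026}. Our step is to use them for the edge-by-edge algorithm.

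Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the tracking problem. Section~\ref{sec:main} contains the proof and its consequence for tracking, followed by a supplement on a factor of two that separates the two forms of the algorithm in~\cite{George2020}. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $I_n$ for the identity matrix, $\one$ for the all-ones vector, $\otimes$ for the Kronecker product and $\|\cdot\|_p$ for the $p$-norm. The signum function acts entrywise, and $\sgn\{0\}$ may take any value in $[-1,1]$. For every such choice, $u^\top\sgn\{u\}=\|u\|_1$.

Let $\mathcal G$ be an undirected graph on $n\ge2$ nodes with adjacency matrix $[a_{ij}]\in\{0,1\}^{n\times n}$. Its Laplacian is given by $(\Lap y)_i=\sum_j a_{ij}(y_i-y_j)$. As in~\cite{George2020}, each link counts as \emph{two} opposite directed edges. The incidence matrix $\B$ has one column per directed edge, with $-1$ at the tail, $1$ at the head and zeros elsewhere. Hence
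\begin{equation}\label{eq:B}
\B^\top\one=0,\qquad \|\B^\top y\|_1=\sum_{i,j=1}^n a_{ij}|y_i-y_j| .
\end{equation}
The symmetric matrix $\Lap$ satisfies $y^\top\Lap y=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$. If $\mathcal G$ is connected, the kernel of $\Lap$ is therefore spanned by $\one$ and its second-smallest eigenvalue $\lambda_2$ is positive. Expansion in an orthonormal eigenbasis then gives, whenever $\one^\top y=0$,
\begin{equation}\label{eq:spec}
\|\Lap y\|_2\ge\lambda_2\|y\|_2,\qquad y^\top\Lap y\ge\lambda_2\|y\|_2^2 .
\end{equation}

\section{Problem Formulation}\label{sec:prob}

The setting is that of~\cite{George2020}. Node $i$ of $\mathcal G$ is a sensor that knows its own fixed position $\bm s_i\in\R^2$. It measures, without noise, the bearing $\theta_i(t)$ of a target at $\bm p(t)\ne\bm s_i$. The vector
\begin{equation*}
\mathbf h_i(t)=\begin{bmatrix}-\sin\theta_i(t)&\cos\theta_i(t)\end{bmatrix}^\top
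\end{equation*}
is orthogonal to $\bm p(t)-\bm s_i$, so the locally known number $z_i(t)=\mathbf h_i^\top(t)\bm s_i$ equals $\mathbf h_i^\top(t)\bm p(t)$. Stacking the rows $\mathbf h_i^\top$ into $\mathbf H$ and the numbers $z_i$ into $\mathbf z$ gives $\mathbf z(t)=\mathbf H(t)\bm p(t)$.

\begin{assumption}\label{as:rank}
There are $n>2$ sensors, and $\rank\mathbf H(t)=2$ at every time $t\ge t_0$.
\end{assumption}

Each sensor, communicating only with its neighbors, has to find the least-squares solution
\begin{equation}\label{eq:ls}
\bm p^*(t)=\left(\mathbf H^\top(t)\mathbf H(t)\right)^{-1}\mathbf H^\top(t)\mathbf z(t),
\end{equation}
which in this model is the true position $\bm p(t)$.

\section{Distributed Algorithm and Its Analysis}\label{sec:main}

Both $\mathbf H^\top\mathbf H$ and $\mathbf H^\top\mathbf z$ are sums of local terms. Sensor $i$ forms a signal $\bm\phi_i(t)\in\R^6$, and the network seeks the average $\bar{\bm\phi}=\frac1n\sum_i\bm\phi_i$, where
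\begin{equation}\label{eq:phi}
\bm\phi_i=\begin{bmatrix}\Vect(\mathbf h_i\mathbf h_i^\top)\\ z_i\mathbf h_i\end{bmatrix},
\qquad
\bar{\bm\phi}=\frac1n\begin{bmatrix}\Vect(\mathbf H^\top\mathbf H)\\ \mathbf H^\top\mathbf z\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as:phi}
The signals $\bm\phi_i$ are continuously differentiable, and for some $\gamma>0$ they satisfy $\|\dot{\bm\phi}_i(t)\|_\infty\le\gamma$ for all $i$ and all $t\ge t_0$.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is undirected, unweighted and connected.
\end{assumption}

The additional boundedness hypotheses on $z_i$, $\mathbf h_i$ and their derivatives in~\cite{George2020} will not be needed.

\begin{lemma}\label{lem}
Under Assumption~\ref{as:graph}, every $y\in\R^n$ with $\one^\top y=0$ satisfies $\lambda_2\|y\|_2\le\|\B^\top y\|_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:spec}, the bound $\|\cdot\|_2\le\|\cdot\|_1$, the triangle inequality and \eqref{eq:B},
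\begin{equation*}
\lambda_2\|y\|_2\le\|\Lap y\|_2\le\sum_i\Big|\sum_j a_{ij}(y_i-y_j)\Big|\le\|\B^\top y\|_1 .\qedhere
\end{equation*}
\end{proof}

\subsection{Dynamic Average-Consensus Algorithm}

Node $i$ keeps an internal state $\bm w_i\in\R^6$ and an estimate $\bm x_i\in\R^6$ of $\bar{\bm\phi}$. With $\mathbf w,\mathbf x,\bm\phi\in\R^{6n}$ the stacked vectors, the algorithm of~\cite[Theorem~1]{George2020}, numbered (18) there, is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot{\mathbf w}(t)&=-\beta\,(\B\otimes I_6)\sgn\left\{(\B^\top\otimes I_6)\mathbf x(t)\right\},\label{eq:alga}\\
\mathbf x(t)&=\mathbf w(t)+\bm\phi(t).
\end{align}
\end{subequations}
Its error is $\tilde{\mathbf x}=\mathbf x-\one\otimes\bar{\bm\phi}$.

A \emph{solution} is a locally absolutely continuous $\mathbf w$ that satisfies \eqref{eq:alg} almost everywhere, for some choice of the values $\sgn\{0\}$. This includes all Filippov solutions. Solutions exist on $[t_0,\infty)$ because the set-valued right-hand side is bounded and upper semicontinuous, with nonempty compact convex values~\cite[\S7]{Filippov1988}.

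\subsection{Convergence Result}

The next statement is~\cite[Theorem~1]{George2020}. It does not depend on the special form \eqref{eq:phi} of the signals.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:phi} and~\ref{as:graph} hold, let $\mathbf w(t_0)=\mathbf 0$, and let
\begin{equation}\label{eq:gain}
\beta\ge1+\gamma\frac{\sqrt{\hat n}}{\hat\lambda_2},
\qquad \hat n\ge n,\quad 0<\hat\lambda_2\le\lambda_2 .
\end{equation}
Then, whatever the initial error, every solution of \eqref{eq:alg} has $\tilde{\mathbf x}(t)=\mathbf 0$ for all $t\ge t^*$, where
\begin{equation}\label{eq:time}
t^*=t_0+\frac{\|\tilde{\mathbf x}(t_0)\|_2}{\lambda_2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix one of the six coordinates, and let $w,f,y\in\R^n$ list that coordinate of $\bm w_i$, $\bm\phi_i$ and $\bm x_i-\bar{\bm\phi}$. Thus $y=w+f-\bar f\one$, where $\bar f$ is the mean of $f$. Since $\B^\top\one=0$, we have $\dot w=-\beta\B\sgn\{\B^\top y\}$, and $\one^\top y=\one^\top w$ keeps its initial value $0$. Lemma~\ref{lem}, the bound $\|\dot f\|_2\le\gamma\sqrt n$ and \eqref{eq:gain} now give, almost everywhere,
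\begin{equation}\label{eq:decay}
\begin{split}
y^\top\dot y&=-\beta\|\B^\top y\|_1+y^\top\dot f\\
&\le-\left(\beta\lambda_2-\gamma\sqrt n\right)\|y\|_2\le-\lambda_2\|y\|_2 .
\end{split}
\end{equation}
In particular, $\|y\|_2$ is nonincreasing. If $y(t)\ne0$, we may therefore divide \eqref{eq:decay} by $\|y\|_2$ on $[t_0,t]$ and integrate:
\begin{equation*}
0<\|y(t)\|_2\le\|y(t_0)\|_2-\lambda_2(t-t_0).
\end{equation*}
As $\|y(t_0)\|_2\le\|\tilde{\mathbf x}(t_0)\|_2$, this forces $t<t^*$.
\end{proof}

\begin{remark}
The time $t_0+\|\tilde{\mathbf x}(t_0)\|_2/\sqrt{\lambda_2}$ reached in the proof in~\cite{George2020} improves on \eqref{eq:time} when $\lambda_2<1$, and it follows as well. Lemma~\ref{lem} and \eqref{eq:gain} give $y^\top\dot f\le(\beta-1)\|\B^\top y\|_1$. By the first line of \eqref{eq:decay} and by \eqref{eq:spec},
\begin{equation*}
y^\top\dot y\le-\|\B^\top y\|_2=-\sqrt{2y^\top\Lap y}\le-\sqrt{2\lambda_2}\,\|y\|_2 .
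\end{equation*}
Hence the denominator in \eqref{eq:time} may be replaced by $\max\{\lambda_2,\sqrt{2\lambda_2}\}$.
\end{remark}

\subsection{Distributed Tracking Algorithm}

Sensor $i$ runs \eqref{eq:alg}. It reads the first four entries of $\bm x_i$ as a $2\times2$ matrix $\mathbf P_{\bm x_i}$ and the last two as a vector $\mathbf q_{\bm x_i}$. Whenever the matrix is invertible, it reports
\begin{equation*}
\bm p_i(t)=\mathbf P_{\bm x_i}^{-1}(t)\,\mathbf q_{\bm x_i}(t).
\end{equation*}
The tracking guarantee~\cite[Theorem~2]{George2020} follows by the same substitution as in that paper.

\begin{theorem}\label{thm:track}
Under Assumption~\ref{as:rank} and the hypotheses of Theorem~\ref{thm:main}, $\bm p_i(t)$ is defined and equals $\bm p^*(t)$ for all $i$ and all $t\ge t^*$.
\end{theorem}

\begin{proof}
For $t\ge t^*$, Theorem~\ref{thm:main} and \eqref{eq:phi} give $\mathbf P_{\bm x_i}=\frac1n\mathbf H^\top\mathbf H$ and $\mathbf q_{\bm x_i}=\frac1n\mathbf H^\top\mathbf z$. The matrix is invertible by Assumption~\ref{as:rank}, and \eqref{eq:ls} gives the claim.
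\end{proof}

\subsection{The Node-Wise Form}

Both theorems are now proved, and they do not use this subsection. Equation~(17) and Algorithm~1 of~\cite{George2020} write the update as
\begin{equation}\label{eq:node}
\dot{\bm w}_i=-\beta\sum_{j=1}^n a_{ij}\sgn\{\bm x_i-\bm x_j\},
\end{equation}
which that paper identifies with \eqref{eq:alga}. Because $\B$ lists each link twice, \eqref{eq:node} is in fact \eqref{eq:alga} with gain $\beta/2$, and we understand its solutions in that sense. Both theorems thus apply to \eqref{eq:node} on every connected graph once the lower bound on $\beta$ is doubled. The doubling is unnecessary unless the graph is complete. To show this, we use the level-set decomposition familiar from Cheeger inequalities~\cite{Chung1997}.

\begin{proposition}\label{prop}
If $\mathcal G$ is not complete, Theorems~\ref{thm:main} and~\ref{thm:track} hold with \eqref{eq:node} in place of \eqref{eq:alga}, under the same hypotheses and with the same $t^*$.
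\end{proposition}

\begin{proof}
It suffices to show that $\lambda_2\|y\|_2\le\frac12\|\B^\top y\|_1$ when $\one^\top y=0$, since the second line of \eqref{eq:decay} is then unchanged. Number the nodes so that $y_1\ge\dots\ge y_n$. For $1\le k<n$, let $\delta_k=y_k-y_{k+1}\ge0$, and let $u_k$ be the indicator vector of $\{1,\dots,k\}$ minus $\frac kn\one$. Then $c_k=u_k^\top\Lap u_k$ counts the links leaving $\{1,\dots,k\}$, and telescoping gives
\begin{equation*}
y=\sum_k\delta_ku_k,\qquad \tfrac12\|\B^\top y\|_1=\sum_k\delta_kc_k .
\end{equation*}
By the triangle inequality, we need only $c_k\ge\lambda_2\|u_k\|_2$.

If $2\le k\le n-2$, then $\|u_k\|_2^2=k(n-k)/n\ge1$, and the bound follows from \eqref{eq:spec}. Otherwise $\|u_k\|_2<1$ and $c_k$ is the degree of a node. The bound then follows from Fiedler's result that $\lambda_2$ is at most the minimum degree in every graph that is not complete~\cite{Fiedler1973}.
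\end{proof}

\section{Numerical Example}\label{sec:ex}

The following scenario can be solved exactly. It shows that every complete graph with $n\ge3$ nodes must be excluded from Proposition~\ref{prop}. For such a graph, $\lambda_2=n$. Let $t_0=0$ and keep the target at $(n,0)$, so that Assumption~\ref{as:phi} holds for every $\gamma>0$. Place sensor $i<n$ at $(-i,0)$ and sensor $n$ at $(n,-1)$. Then Assumption~\ref{as:rank} holds, $\bm\phi_1=\dots=\bm\phi_{n-1}$, and $\bm d=\bm x_n-\bm x_1$ starts at
\begin{equation*}
\bm d(0)=\begin{bmatrix}1&0&0&-1&n&0\end{bmatrix}^\top .
\end{equation*}
Since $\|\tilde{\mathbf x}(0)\|_2^2=\frac{n-1}{n}\|\bm d(0)\|_2^2$, we get
\begin{equation*}
(t^*)^2=\frac{(n-1)(n^2+2)}{n^3}=1-\frac{(n-1)^2+1}{n^3}<1 .
\end{equation*}
Choose $1<\beta<1/t^*$, $\hat n=\hat\lambda_2=n$ and $\gamma=\sqrt n(\beta-1)$, so that \eqref{eq:gain} holds.

The solution of \eqref{eq:node} is unique, because monotonicity of the signum makes the distance between any two solutions nonincreasing. Taking $\sgn\{0\}=0$, we find it to be
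\begin{equation*}
\bm x_1=\dots=\bm x_{n-1},\qquad \dot{\bm d}=-n\beta\sgn\{\bm d\}.
\end{equation*}
The first four entries of $\bm d$ vanish from time $1/(n\beta)$ on, but the fifth does not vanish until $1/\beta>t^*$. Just before time $1/\beta$, all sensors hold the matrix $\frac1n\mathbf H^\top\mathbf H$ while $\mathbf q_{\bm x_1}\ne\mathbf q_{\bm x_n}$, so $\bm p_1\ne\bm p_n$. Both conclusions therefore fail for \eqref{eq:node}. The same computation covers $n=2$ for Theorem~\ref{thm:main}, which does not require Assumption~\ref{as:rank}.

For instance, $n=3$ and $\beta=1.05$ give $t^*=\sqrt{22/27}\approx0.903$. The node-wise form \eqref{eq:node} settles at $1/\beta\approx0.952$. Algorithm \eqref{eq:alg} settles at $1/(2\beta)\approx0.476$, in agreement with Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

Bounding $\Lap y$ by the edge differences of $y$ reduces George's convergence theorem to one differential inequality. For connected undirected networks and signals with bounded derivatives, this proves the stated settling time of the zero-initialized algorithm \eqref{eq:alg} under the stated gain condition. Exact tracking follows when the noise-free bearing matrix has full rank. The node-wise form \eqref{eq:node} has the same guarantee on all such networks except the complete ones, where doubling the gain restores it.

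\end{document}
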